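# Lower Bounds for Reducing Branching in Inductive Reachability Witnesses

Claude

*Autonomous unpublished manuscript*

An inductive reachability witness (IRW) proves that a program over the reals can reach a target. Asadi et al. reduce the synthesis of IRWs to quadratic programming. Their reduction takes polynomial time when the degree, the number $k$ of inequalities per location, and the branching of the program are constants. The last assumption looks harmless, because a multiway choice can be rewritten with binary choices. We prove, without complexity assumptions, that no small rewriting of this kind preserves witnesses.

We construct linear programs with $O(n)$ locations and variables, branching $7n$, and a linear IRW with five inequalities per location. We then allow any refinement whose updates and refinement mapping are polynomial, so it may add locations, loops and real variables. Suppose that it has branching $b$ and an IRW with $k$ inequalities per location, where $b+k\le cn$ for a small constant $c$. If the refinement and the IRW are linear, there must be $2^{2^{cn}}$ locations, which is optimal up to the value of $c$. If they have degree $d$, then either there are $2^{cn}$ variables, or $d$ times the number of locations is at least $2^{2^{cn}}$. These bounds come from a correspondence with proof complexity. Our programs are built from unsatisfiable formulas. Among refinements below an explicit size threshold, the least value of $b+k$ equals, up to an additive constant, the resolution width of the formula in the linear case, and its width in resolution over parities in the polynomial case.

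## 1 INTRODUCTION

***Reachability Witnesses.*** Showing that a program can reach a given set of states is the basic task of bug finding. A path to the target may be far too long to write down, so one wants a short certificate. The inductive reachability witnesses of [Asadi et al. 2020] are such certificates. An IRW consists of a set of states and a ranking function, such that each non-target state in the set has *some* successor in the set with a smaller rank. At each location, the set is described by $k$ linear or polynomial inequalities.

***Previous Works on Synthesis.*** Theorems 5, 9 and 15 of [Asadi et al. 2020] give polynomial-time reductions from witness synthesis to quadratic programming. All three fix the branching $\beta$, i.e. the largest number of transitions out of a location. The existential choice of a successor is expanded into a disjunctive normal form with up to $(2k+1)^\beta$ terms. For universal witnesses there are only $\beta(k+1)$ terms, so the difficulty is specific to existential reachability.

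***Previous Works on Program Transformations.*** When a program does not fit a proof method, one usually transforms it. Control-flow refinement [Gulwani et al. 2009] and trace partitioning [Rival and Mauborgne 2007] split locations. Auxiliary variables and refinement mappings [Abadi and Lamport 1991] go further and change the state space. Hardness results for invariants, such as [Gawlitza and Monniaux 2012; Monniaux 2026], concern the program as given, and do not say what a transformed program can prove.

***Our Focus.*** We ask whether the assumption on $\beta$ can be removed by transforming the program. Given a system with a small witness, is there a small refinement with low branching that still has a witness with few inequalities?

***Our Approach.*** Our programs enumerate a large integer grid, reduce each grid point modulo 1, and make one multiway choice that depends on the signs of the result. A small witness cannot separate all grid points from their real neighbors. It must therefore handle all tiny perturbations of some grid point. If the coordinates of the perturbation have very different magnitudes, every linear inequality reads one sign, and every polynomial inequality reads a parity of signs. This remains true for inequalities over auxiliary variables. The witness then turns into a propositional refutation.

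***Our Contributions.*** Below, $b$ is the branching of the refinement, $k$ is the number of inequalities per location in its witness, and $c>0$ is a constant.

- We give systems of size $O(n)$ with a 5-linear IRW for which every linear refinement with a linear IRW and $b+k\le cn$ has doubly exponentially many locations. This holds for any number of auxiliary variables, and doubly exponentially many locations suffice (Theorem 5).
- For polynomial refinements and witnesses of the same systems, $b+k\le cn$ forces exponentially many variables, or doubly exponential degree or number of locations (Theorem 5).
- For our programs, and for refinements below a size threshold, we determine the optimal $b+k$ up to an additive constant. It is the resolution width in the linear case and the $\mathrm{Res}(\oplus)$ width in the polynomial case (Theorem 4).
- For refinements that only change the control flow, we also handle large $k$. With linear witnesses and $2\le b\le cn$, the optimal number of locations is $2^{\Theta(n)}$, which matches the cost of the normal form (Theorem 5). For polynomial witnesses, a second family gives $2^{\Omega(n/\log^3 n)}$ when $b\le cn/\log^3n$, unless $k$ or the degree is doubly exponential in $n/\log^3 n$ (Theorem 6).

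***Novelty.*** To our knowledge, these are the first lower bounds for reachability witnesses that hold against arbitrary polynomial refinements. The new part is the two-way translation between witnesses and refutations. The lower bounds for the propositional formulas are quoted from the literature. The link between polynomial signs and parities comes from the theory of fans in real geometry.

## 2 WITNESSES, REFINEMENTS AND REFUTATIONS

We first recall the model of [Asadi et al. 2020], and then define the transformations and proof systems that we use. Logarithms are in base 2.

***Transition Systems.*** A system $S=(\mathbf V,\mathbf L,\ell_0,I,\Theta)$ has finite non-empty sets of real variables $\mathbf V$, locations $\mathbf L$ and transitions $\Theta$. A *state* is a pair $(\ell,\nu)\in\mathbf L\times\mathbb R^{\mathbf V}$. It is *initial* if $\ell=\ell_0$ and $\nu\models I$. A transition $(\ell,\ell',\varphi,\mu)$ makes $(\ell',\mu(\nu))$ a *successor* of $(\ell,\nu)$ whenever $\nu\models\varphi$. Updates are functions, so after the initial state all non-determinism lies in the choice of transition. A system is *$b$-branching* if at most $b$ transitions leave each location. A *path* is a finite sequence of states, each a successor of the previous one.

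***Inductive Reachability Witnesses.*** An IRW for a target set $\mathbf T$ is a triple $(\mathbf T^\diamond,f,\epsilon)$ with $\epsilon>0$ and $f:\mathbf T^\diamond\to[0,\infty)$, such that:

- the set $\mathbf T^\diamond$ contains an initial state;
- every $\sigma\in\mathbf T^\diamond\setminus\mathbf T$ has a successor $\sigma'\in\mathbf T^\diamond$ with $f(\sigma')\le f(\sigma)-\epsilon$.

It follows that every state of $\mathbf T^\diamond$ has a path to $\mathbf T$ that stays inside $\mathbf T^\diamond$.

We write $A_\ell$ for the set of valuations of $\mathbf T^\diamond$ at $\ell$, and $f_\ell$ for $f(\ell,\cdot)$. For $d,k\ge1$, the IRW is *$(d,k)$-polynomial* if every $A_\ell$ is defined by at most $k$ non-strict polynomial inequalities of degree at most $d$, and every $f_\ell$ is a polynomial of degree at most $d$. For $d=1$ it is *$k$-linear*.

***Refinements.*** A *refinement* of $(S,\mathbf T)$ consists of a system $S'$ with variables $\mathbf V'$ and locations $\mathbf L'$, a target $\mathbf T'$, a map $\pi:\mathbf L'\to\mathbf L$, and maps $\rho_a:\mathbb R^{\mathbf V'}\to\mathbb R^{\mathbf V}$ for $a\in\mathbf L'$. The mapping $\rho(a,\nu):=(\pi(a),\rho_a(\nu))$ must satisfy three conditions:

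- it sends initial states to initial states;
- if $\sigma'$ is a successor of $\sigma$, then $\rho(\sigma')$ equals $\rho(\sigma)$ or is a successor of it;
- it sends $\mathbf T'$ into $\mathbf T$.

The image of a path is a path once repetitions are deleted. Hence an IRW for $S'$ proves reachability in $S$.

The refinement has *degree $d$* if its updates and the maps $\rho_a$ are polynomial of degree at most $d$. Its guards, initial condition and target are unrestricted. It is a *control-flow refinement* if $\mathbf V'=\mathbf V$, every $\rho_a$ is the identity, and every update is the identity or an update of $S$. Control-flow refinements include splitting a choice, inserting tests, unrolling loops and adding finite memory. General refinements may also add real variables, compute on them, and re-encode the data.

***Certificates.*** A *$(b,d,k)$-certificate* for $(S,\mathbf T)$ is a $b$-branching refinement of degree $d$ together with a $(d,k)$-polynomial IRW for it. It is *linear* if $d=1$, and it is a *control-flow certificate* if the refinement is a control-flow refinement. We always write $s=|\mathbf L'|$ and $r=|\mathbf V'|$.

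**Example 1.** *Consider a choice with four branches, each of which leads to the target exactly when $(x_1,x_2)$ is in one of the four closed quadrants. Suppose the witness has to contain the whole plane before the choice. Split the choice into two binary levels. If adjacent quadrants are grouped, the intermediate sets are half-planes. If opposite quadrants are grouped, no convex sets work, but $x_1x_2\ge0$ and $x_1x_2\le0$ do.* □

***Flats.*** Truth assignments are vectors $\alpha\in\{\pm1\}^n$. For $X\subseteq[n]$, let $\alpha^X=\prod_{i\in X}\alpha_i$. A *flat* is a non-empty set defined by equations $\alpha^X=\pm1$, i.e. an affine subspace of $\mathbb F_2^n$. Its *codimension* is the least number of equations needed. A *subcube* is a flat defined by equations with $|X|=1$.

Throughout, $F$ is a CNF formula with $n\ge2$ variables and $m$ distinct, non-empty, non-tautological clauses. We write $D_j$ for the subcube of assignments that falsify the $j$-th clause.

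***Refutations.*** A *$b$-refutation* of $F$ is a finite rooted acyclic graph whose nodes are labeled by flats, such that:

- the root is labeled by $\{\pm1\}^n$;
- the label of each sink is contained in some $D_j$;
- every other node has at most $b$ children, whose labels cover its label.

Its *size* is the number of nodes, and its *width* is the largest codimension of a label. It is *cubical* if all labels are subcubes.

Let $\mathrm{width}(F)$ and $\mathrm{size}(F)$ be the minima over cubical 2-refutations. Let $\mathrm{width}_\oplus(F)$ and $\mathrm{size}_\oplus(F)$ be the minima over all 2-refutations. Reading each label as the set that falsifies a proof line, we get resolution and resolution over parities, $\mathrm{Res}(\oplus)$ [Itsykson and Sokolov 2020], in the versions that allow every sound inference from two premises.

## 3 THE PROGRAMS AND THEIR BASIC PROPERTIES

***Parameters.*** Given $F$ and an integer $h\ge1$, let

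$$M_j=2^{2^j},\quad J=h+\lceil\log(2n+2)\rceil,\quad G=M_h,\quad N=M_J,\quad R=(n+1)2^h+2 .$$

Then $G^{2n+2}\le N\le G^{4n+4}$. The *grid* is $\Gamma=\{0,\dots,G-1\}^n$.

For $j\le m$, let $\varphi_j$ be the conjunction of the inequalities $c_ix_i\ge0$ over the equations $\alpha_i=c_i$ that define $D_j$. For $i\le n$, let $\varphi_{m+i}$ be $x_i=0$.

```
init:    (u, v) := (2, 2); all other variables := 0
sq_j:    while u ≥ 1: (u, t) := (u − 1, t + v)        (j = 0, …, J−1)
         on exit: (u, v, t) := (t, t, 0)

start:   (x_1, …, x_n, u) := (p_1, …, p_n, g)
halve:   while u > 1:
             u := u / 2
sub_i:       if x_i ≥ u − 1/2: x_i := x_i − u         (i = 1, …, n)
choice:  goto test_1  □  …  □  goto test_{m+n}
test_j:  (assume φ_j; goto inc_1)  □  goto fail       (j = 1, …, m+n)
inc_i:   if p_i < g − 1: p_i := p_i + 1; goto start   (i = 1, …, n)
         else: p_i := 0; goto inc_{i+1}               (inc_{n+1} is start)

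fail:    goto fail
```

Fig. 1. The system $S_{F,h}$. Each label is a location, and each move between labels is one transition.

***The System.*** The system $S_{F,h}$ is shown in Figure 1. It has $2n+4$ variables, and its initial condition is *true*. Three conventions complete the definition.

- The exit from $\mathsf{sq}_{h-1}$ also copies the old value of $t$ to $g$. The exit from $\mathsf{sq}_{J-1}$ changes no variable.
- The locations from $\mathsf{start}$ to $\mathsf{inc}_n$ are the *main* locations. Every transition out of a main location also performs $t:=t-1$.
- The target $\mathbf T$ consists of the states at main locations with $t\le0$.

The loops $\mathsf{sq}_j$ compute $g=G$ and $t=N$ by repeated squaring. The program must then survive for $N$ steps. All updates and guards are linear, and every state has a successor. There are $O(n+m+h)$ locations. Only $\mathsf{choice}$ has more than two outgoing transitions.

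**Theorem 1** (Small Witness, Proof in Appendix A). *If $F$ is unsatisfiable and its clauses have at most $q$ literals, then $S_{F,h}$ has a $\max(5,q+1)$-linear IRW.*

A refutation of $F$ tells us how to replace the multiway choice by binary ones.

**Theorem 2** (Certificates from Refutations, Proof in Appendix A). *If $F$ has a 2-refutation of width $w$ and size $Z$, then $S_{F,h}$ has a control-flow $(2,3n,\max(5,w+1))$-certificate with at most $|\mathbf L|+Z+n$ locations. If the refutation is cubical, the degree $3n$ can be replaced by 1.*

***Launch States.*** A *launch state over* $q\in\mathbb R^n$ is a state at $\mathsf{halve}$ with $x=q$, $u=G$ and $t\ge R+1$.

**Lemma 1** (Proof in Appendix A). *Let $p\in\Gamma$.*

(i) *Every path from an initial state to $\mathbf T$ contains a launch state over $p$.*

(ii) *From a launch state over $p+z$ with $\|z\|_\infty<1/2$, the first $R-1$ transitions are forced and depend only on $p$. They end at $\mathsf{choice}$ with $x=z$. The $R$-th step leads to a test location and only decrements $t$. None of these states is in $\mathbf T$.*

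**Remark 1.** *Every execution has $x=0$ at $\mathsf{choice}$, so reachability itself is obvious. The difficulty comes from the nearby states, which a small witness is unable to exclude.*

## 4 EXTRACTION OF REFUTATIONS FROM WITNESSES

We now prove a converse to Theorem 2 that covers general refinements. Fix a $(b,d,k)$-certificate for $S_{F,h}$. For each location $a$ with $\pi(a)=\mathsf{halve}$, let

$$B_a=\{(q,\nu)\in\mathbb R^n\times\mathbb R^{\mathbf V'} : \nu\in A_a \text{ and } \rho(a,\nu)\text{ is a launch state over } q\},$$

and let $P_a$ be its projection to $\mathbb R^n$. The IRW contains a path from an initial state to $\mathbf T'$. By Lemma 1(i), the sets $P_a$ therefore cover $\Gamma$.

***Sections.*** A *section* consists of such a location $a$, a point $p\in\Gamma$, and a real-analytic map $\nu:(-\delta,\delta)^n\to\mathbb R^{\mathbf V'}$ with $(p+z,\nu(z))\in B_a$ for all $z$. It is a family of witness states that realizes all small perturbations of one grid point.

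### 4.1 Sections of Linear Certificates

In the linear case the sets $P_a$ are convex. If few convex sets cover the grid, one of them has a grid point in its interior. Neither $k$ nor $r$ matters here.

**Lemma 2** (Proof in Appendix B). *A linear certificate with $2ns<G$ has a section whose map $\nu$ is affine.*

### 4.2 Sections of Polynomial Certificates

***Mathematical Tool.*** We use the singly exponential bound for quantifier elimination with two blocks.

**Fact 1** ([Renegar 1992]). *Consider a formula $\exists\nu\in\mathbb R^r\,\forall\nu'\in\mathbb R^r\,\Phi$ with $l\ge1$ free variables, where $\Phi$ is a Boolean combination of sign conditions on $M$ real polynomials of degree at most $D\ge2$. It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(MD)^{O(lr^2)}$.*

**Lemma 3** (Proof in Appendix B). *There is an absolute constant $c_0$ such that a certificate has a section whenever*

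$$\log s+(n+r)^{c_0}\log(2kd)<2^h. \tag{1}$$

***Short Certificates.*** A certificate is *short* if $d=1$ and $2ns<G$, or if $d\ge2$ and (1) holds. Every short certificate has a section.

### 4.3 From Sections to Refutations

***Mathematical Tools.*** The first tool is an elementary form of a classical fact about fans of orderings [Andradas et al. 1996]. We write $\alpha\eta$ for $(\alpha_1\eta_1,\dots,\alpha_n\eta_n)$.

**Lemma 4** (Proof in Appendix B). *Let $\mathcal H$ be a finite set of analytic functions on $(-\delta,\delta)^n$. There is an $\eta\in(0,\delta)^n$ with the following property. For each $H\in\mathcal H$ that is not identically zero, there are $c\in\{\pm1\}$ and $X\subseteq[n]$ such that*

$$\operatorname{sign}H(\alpha\eta)=c\,\alpha^X\quad\text{for all }\alpha\in\{\pm1\}^n .$$

*If $H$ is affine, then $|X|\le1$.*

**Example 2.** *If $1\gg\eta_1\gg\eta_2\gg\eta_3$, then $z_1z_2-z_2^2+5z_3$ has sign $\alpha_1\alpha_2$ at $\alpha\eta$, and $z_2-7z_3$ has sign $\alpha_2$.* □

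The second tool is a version for flats of Tarsi's lemma on minimally unsatisfiable formulas [Aharoni and Linial 1986].

**Lemma 5** (Proof in Appendix B). *A $b$-refutation of width $k$ and size $Z$ can be turned into a 2-refutation of width at most $k+b-1$ and size at most $2^bZ$. Cubical refutations remain cubical.*

***Overview of the Approach.*** The extraction has three steps.

- **Step 1.** We push a section along the walks of the refinement's control graph. All variables, including auxiliary ones, become analytic functions of the perturbation. The ranking function bounds the length of the relevant walks.
- **Step 2.** We apply Lemma 4. Membership in the witness then becomes a system of at most $k$ parity equations.
- **Step 3.** The existential successor condition says that each resulting flat is covered by at most $b$ others.

**Theorem 3** (Refutations from Certificates, Proof in Appendix B). *If $S_{F,h}$ has a short $(b,d,k)$-certificate, then $F$ has a $b$-refutation of width at most $k$, which is cubical if $d=1$. For a control-flow certificate, this refutation can moreover be chosen of size at most $s(R+1)$.*

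**Theorem 4** (Characterization, Proof in Appendix B). *There is an absolute constant $c_1$ such that the following holds for every unsatisfiable $F$ and every $h\ge c_1\log n$.*

(i) *The minimum of $b+k$ over short linear certificates for $S_{F,h}$ lies between $\mathrm{width}(F)+1$ and $\mathrm{width}(F)+7$.*

(ii) *The minimum over short certificates of any degree lies between $\mathrm{width}_\oplus(F)+1$ and $\mathrm{width}_\oplus(F)+7$.*

## 5 LOWER BOUNDS

We now apply the correspondence to formulas that are known to be hard. Random 3-CNFs give the main result.

**Theorem 5** (Main Lower Bound, Proof in Appendix C). *There is a constant $c>0$ such that, for all large $n$, there is a linear system $S_n$ with $O(n)$ locations and variables, branching $7n$, at most three inequalities per guard, and a 5-linear IRW, for which the following hold.*

(i) *Every linear certificate with $b+k\le cn$ has at least $2^{2^{cn}}$ locations, whatever its number of variables. There is one with $b=k=1$ and $2^{2^{O(n)}}$ locations.*

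(ii) *Every certificate with $b+k\le cn$ satisfies $r\ge2^{cn}$ or $sd\ge2^{2^{cn}}$. There is one with $b=2$, $k=1$, $r,s=O(n)$ and $d=2^{2^{O(n)}}$.*

(iii) *Every linear control-flow certificate with $b\le cn$ has at least $2^{cn}$ locations, whatever $k$ is. There is one with $b=2$, $k=n+1$ and $O(2^n)$ locations.*

For fixed $b$, $d$ and $k$, every certificate for $S_n$ thus has exponentially many variables or locations. So no polynomial-time refinement can bring all systems with a 5-linear IRW under the hypotheses of Theorems 5 or 15 of [Asadi et al. 2020] and keep a witness. In the linear case, normalizing to fixed $b$ and $k$ costs exponentially more than expanding the original choice into normal form.

**Remark 2.** *The witness for $S_n$ has doubly exponential coefficients, but this is not the cause of the gap. Take the same formulas with $h=\lceil\kappa\log n\rceil$ for a constant $\kappa\ge c_1$. The coefficients in Theorem 1 then have polynomially many bits. By Theorem 4, linear certificates with $b+k\le cn$ still need $2^{n^\kappa}/(2n)$ locations.*

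Two other families show what higher degree can and cannot achieve.

**Theorem 6** (The Role of the Degree, Proof in Appendix C). *There is a constant $c>0$ such that each of the following holds for infinitely many $n$.*

(i) *Some linear system has a control-flow $(2,3n,5)$-certificate with $O(n)$ locations, while all its linear certificates with $b+k\le cn$ have at least $2^{2^{cn}}$ locations.*

(ii) *Let $\Lambda=n/\log^3n$. Some linear system with $O(n^3)$ locations has an $O(\log n)$-linear IRW, while all its control-flow certificates with $b\le c\Lambda$ and $kd\le2^{2^{c\Lambda}}$ have at least $2^{c\Lambda}$ locations.*

## 6 RELATED WORKS

***Limits of Invariant Generation.*** With fixed linear templates and succinct transitions, the existence of an invariant is $\Sigma_2^p$-complete [Gawlitza and Monniaux 2012]. Without a template, it is undecidable for linear integer invariants [Shoham 2018] and for polyhedral invariants [Monniaux 2026]. Shoham's proof, like ours, uses the fact that a simple set containing many reachable states must also contain unreachable ones. These results concern decision problems. Ours bound the size of the certificates that exist, over all refinements, and so do not depend on any synthesis algorithm.

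***Proof Complexity of Arithmetic Reasoning.*** Lower bounds for DPLL(T) over a fixed set of atoms appear in [Hadarean et al. 2015], and [Robere et al. 2018] study SMT proof systems that may introduce new literals. Exponential bounds for DAG-like Res(CP) without Boolean axioms are proved in [arXiv:2612.38111]. Of our results, Theorem 5(iii) is the closest to this line. The main differences are that we handle program loops and, in the other results, auxiliary variables and polynomial inequalities.

***Real Geometry.*** Fans are the standard tool for showing that a semialgebraic set needs many inequalities, regardless of their degree. This theory is largely due to Bröcker; see [Andradas et al. 1996]. We apply a single fan to all sets of a witness at once, which preserves the covering relations between them.

***Resolution over Parities.*** Width in $\mathrm{Res}(\oplus)$ is studied in [Efremenko et al. 2024; Gryaznov et al. 2024]. Its relation to polynomial calculus degree, which we use in Appendix C, is known from this literature. Theorem 6(ii) relies on the recent size lower bound of [Braun 2026]. Our other theorems do not.

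## 7 CONCLUSION

Bounded branching is a real restriction for inductive reachability witnesses. For our programs, the sum of the branching and the number of inequalities is governed by the width of a propositional refutation, and only very large refinements escape this bound. Linear witnesses correspond to resolution, and polynomial witnesses to resolution over parities.

Our lower bounds leave two settings open. One allows auxiliary real variables together with polynomially many inequalities per location. The other extends the program model with non-deterministic real assignments. These can introduce square roots, so variables need no longer be analytic in the perturbation.

## REFERENCES

- M. Abadi and L. Lamport. 1991. The existence of refinement mappings. *Theoretical Computer Science* 82.
- R. Aharoni and N. Linial. 1986. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory A* 43.
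- M. Alekhnovich and A. Razborov. 2003. Lower bounds for polynomial calculus: non-binomial case. *Proc. Steklov Inst. Math.* 242.
- C. Andradas, L. Bröcker, and J. Ruiz. 1996. *Constructible Sets in Real Geometry.* Springer.
- arXiv:2612.38111. 2026. Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent.
- A. Asadi, K. Chatterjee, H. Fu, A. K. Goharshady, and M. Mahdavi. 2020. Inductive reachability witnesses. arXiv:2007.14259.
- E. Ben-Sasson and A. Wigderson. 2001. Short proofs are narrow: resolution made simple. *J. ACM* 48.
- K. Braun. 2026. An exponential lower bound for the bit pigeonhole principle in resolution over parities. arXiv:2609.23015.
- V. Chvátal and E. Szemerédi. 1988. Many hard examples for resolution. *J. ACM* 35.
- K. Efremenko, M. Garlík, and D. Itsykson. 2024. Lower bounds for regular resolution over parities. In *STOC*.
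- T. Gawlitza and D. Monniaux. 2012. Invariant generation through strategy iteration in succinctly represented control flow graphs. *LMCS* 8.
- S. Gryaznov, S. Ovcharov, and A. Riazanov. 2024. Resolution over linear equations: combinatorial games for tree-like size and space. arXiv:2404.08370.
- S. Gulwani, S. Jain, and E. Koskinen. 2009. Control-flow refinement and progress invariants for bound analysis. In *PLDI*.
- L. Hadarean, A. Horn, and T. King. 2015. A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602.
- D. Itsykson and D. Sokolov. 2020. Resolution over linear equations modulo two. *Ann. Pure Appl. Logic* 171.
- D. Monniaux. 2026. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146.
- R. Rado. 1942. A theorem on independence relations. *Quart. J. Math.* 13.
- J. Renegar. 1992. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.* 13.
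- X. Rival and L. Mauborgne. 2007. The trace partitioning abstract domain. *TOPLAS* 29.
- R. Robere, A. Kolokolova, and V. Ganesh. 2018. The proof complexity of SMT solvers. In *CAV*.
- R. T. Rockafellar. 1970. *Convex Analysis.* Princeton University Press.
- S. Shoham. 2018. Undecidability of inferring linear integer invariants. arXiv:1812.01069.

## A PROOFS OF THEOREMS PRESENTED IN SECTION 3

**Proof of Theorem 1.** We include a parameter $K\ge1$ for later use. Let $\epsilon=1$, and define the witness as follows.

| $\ell$ | $A_\ell$ | $f_\ell$ |
|---|---|---|
| $\mathsf{init}$ | true | $3+JK(N+2)$ |
| $\mathsf{sq}_j$ | $u\ge0,\ t\ge0,\ 0\le v\le M_j,\ t+M_ju\le M_j^2$ | $u+(J-j)K(N+2)$ |
| $\mathsf{test}_j$ | $t\ge-1\ \wedge\ \varphi_j$ | $K(t+1)$ |
| other main locations | $t\ge-1$ | $K(t+1)$ |
| $\mathsf{fail}$ | $-1\ge0$ | $0$ |

Each $f_\ell$ is non-negative on $A_\ell$. The step from $\mathsf{init}$ enters the set of $\mathsf{sq}_0$ and lowers $f$ by 1.

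At $\mathsf{sq}_j$ with $u\ge1$, the loop preserves all five inequalities, because $0\le v\le M_j$, and it lowers $f$ by 1. If $u<1$, we take the exit with $0\le t\le M_j^2=M_{j+1}\le N$. For $j<J-1$, the values $(u,v,t):=(t,t,0)$ satisfy the next five inequalities, and $f$ drops by at least $K(N+2)-N\ge1$. For $j=J-1$, we reach $\mathsf{start}$ with $t\ge0$ and rank at most $K(N+1)$, so $f$ drops by at least $K$.

A non-target state at a main location has $t>0$. Every step to a main location therefore keeps $t\ge-1$ and lowers $f$ by $K$. At $\mathsf{test}_j$, the step to $\mathsf{inc}_1$ is enabled. At $\mathsf{choice}$, pick $\alpha$ with $\alpha_ix_i\ge0$ for all $i$. Since $F$ is unsatisfiable, $\alpha$ lies in some $D_j$. Then $\varphi_j$ holds, and we move to $\mathsf{test}_j$. The other main locations are deterministic. □

**Proof of Theorem 2.** Delete the transitions out of $\mathsf{choice}$. Create a location for each node of the refutation, using $\mathsf{choice}$ for the root, and let $\pi$ map all of them to $\mathsf{choice}$. Each edge becomes an unguarded transition with the identity update. For each sink, pick $j$ such that $D_j$ contains its label, and give it a copy of the original transition to $\mathsf{test}_j$. That clause has at most $w$ literals.

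Suppose first that the refutation is cubical. At a node labeled $Q$, use the inequality $t\ge-1$, together with $c_ix_i\ge0$ for each equation $\alpha_i=c_i$ of $Q$. If $x$ satisfies these, there is an $\alpha\in Q$ with $\alpha_ix_i\ge0$ for all $i$. This $\alpha$ lies in the label of a child, or in $D_j$ if the node is a sink. Hence $x$ satisfies the inequalities of that child, or $\varphi_j$.

In the general case, write $Q$ with at most $w$ equations $\alpha^X=c$. Use $t\ge-1$ and the inequalities

$$c\,(x_1\cdots x_n)^2\prod_{i\in X}x_i\ge0 .$$

The latter hold exactly when some $x_i$ is zero or the sign vector of $x$ is in $Q$. So the set of each inner node is covered by the sets of its children.

To handle zero coordinates at the sinks, add locations $\mathsf{zero}_1,\dots,\mathsf{zero}_n$, also mapped to $\mathsf{choice}$. The set at $\mathsf{zero}_i$ is $t\ge-1\wedge x_i\cdots x_n=0$. Add identity transitions from every sink to $\mathsf{zero}_1$, and from $\mathsf{zero}_i$ to $\mathsf{zero}_{i+1}$ for $i<n$. Give $\mathsf{zero}_i$ a copy of the transition to $\mathsf{test}_{m+i}$. The sets at the sinks and at these locations are now also covered by those of their successors.

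In both cases we have a 2-branching control-flow refinement with target $\rho^{-1}(\mathbf T)$. The locations over $\mathsf{choice}$ form an acyclic graph. Give each of them the rank $K(t+1)$ plus its height in this graph, where $K$ is an integer larger than all heights. Give the empty set to test locations with no incoming transition. Elsewhere, use the witness of Theorem 1. Every step described above lowers the rank by at least 1. □

**Proof of Lemma 1.** (ii) Write $x_i=y_i+z_i$, where initially $y_i=p_i$. The value of $u$ is always an integer power of two, and $y_i$ is always an integer. So the guard $x_i\ge u-1/2$ is equivalent to $y_i\ge u$, and the transitions depend only on $p$. By induction, $0\le y_i<u$ at each visit to $\mathsf{halve}$. After $2^h$ iterations of $n+1$ steps each, we have $u=1$ and $y=0$. One more step reaches $\mathsf{choice}$, and the next reaches a test location. We have $t\ge1$ throughout.

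(i) The path never visits $\mathsf{fail}$. It first reaches $\mathsf{start}$ with $g=G$, $t=N$ and all counters $p_i$ equal to zero, and it needs $N$ further steps to reach $\mathbf T$. A round from $\mathsf{start}$ to $\mathsf{start}$ increments the counters in base $G$. Its length is at most

$$R+n+2\le(2n+5)2^h\le G^{n+2}.$$

Since $N\ge G^n(R+n+2)$, each of the first $G^n$ rounds begins with $t\ge R+n+2$. The first steps of these rounds lead to launch states over all points of $\Gamma$. □

## B PROOFS OF THEOREMS PRESENTED IN SECTION 4

**Proof of Lemma 2.** Call $p\in\Gamma$ *exposed* if, for some $a$ and some unit coordinate vector $e_i$, the set $P_a$ contains $p$ but not both of $p\pm e_i$. By convexity, a pair $(a,i)$ exposes at most two points on each grid line in direction $i$. So there are at most $2nsG^{n-1}<G^n$ exposed points.

Take $p\in\Gamma$ that is not exposed, and $a$ with $p\in P_a$. Then $p$ is interior to $P_a$. A linear map sends the relative interior of a convex set onto the relative interior of its image [Rockafellar 1970, Theorem 6.6]. Hence some point $(p,\nu_0)$ is in the relative interior of $B_a$. The affine hull of $B_a$ projects onto $\mathbb R^n$, so it contains all points $(p+z,\nu_0+Lz)$ for some linear map $L$. For small $z$, these points lie in $B_a$. □

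**Proof of Lemma 3.** Fix $a$ with $B_a\ne\emptyset$. The set $B_a$ is closed and is defined by at most $k+n+2$ polynomial conditions of degree at most $d$. For $q\in P_a$, let $\nu^*(q)$ be the point of the fiber over $q$ that minimizes $(\|\nu\|^2,\nu_1,\dots,\nu_r)$ lexicographically. It exists because the points of least norm form a non-empty compact set. The graph of its $i$-th coordinate is the set of all $(q,y)$ such that

$$\exists\nu\,\forall\nu'\ \Big[(q,\nu)\in B_a\wedge y=\nu_i\wedge\big((q,\nu')\in B_a\Rightarrow(\|\nu\|^2,\nu)\le_{\rm lex}(\|\nu'\|^2,\nu')\big)\Big].$$

By Fact 1, this graph is defined by a quantifier-free formula $\Psi$ whose polynomials have degrees summing to at most $E=(2d(k+n+r))^{O(nr^2)}$.

Let $W(q,y)$ be the product of the distinct irreducible factors of the non-zero polynomials in $\Psi$. It has positive degree in $y$, because $\Psi$ defines a non-empty graph. It is square-free, so the resultant

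$$\Delta_{a,i}(q)=\operatorname{Res}_y(W,\partial W/\partial y)$$

is a non-zero polynomial of degree at most $2E^2$. Up to sign, it is the leading coefficient of $W$ in $y$ times the discriminant.

Suppose that $p\in P_a$ and $\Delta_{a,i}(p)\ne0$. For $q$ in a small box around $p$, the polynomial $W(q,\cdot)$ has constant degree and only simple roots. Its real roots are thus analytic functions $\xi_1(q)<\dots<\xi_l(q)$. On the graph of each $\xi_j$, one irreducible factor vanishes identically and the others vanish nowhere. No factor vanishes on the bands into which these graphs cut the cylinder over the box. So $\Psi$ has a constant truth value on each graph and on each band.

Since $\Psi$ defines the graph of a function whose domain contains $p$, it is false on all bands and true on exactly one graph. Therefore the box lies in $P_a$, and $\nu_i^*$ is analytic on it.

The product $\Delta$ of all the $\Delta_{a,i}$ has degree at most $2srE^2$. For a suitable $c_0$, inequality (1) makes this less than $G$. A non-zero polynomial of degree less than $G$ cannot vanish on all of $\Gamma$. Choose $p\in\Gamma$ with $\Delta(p)\ne0$, and $a$ with $p\in P_a$. Then $z\mapsto\nu^*(p+z)$ is a section. □

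**Proof of Lemma 4.** We use induction on $n$. For $n=0$ the functions are constants. For $n\ge1$, discard the zero functions and write $z=(z',z_n)$. For each $H$, let $e$ be the least integer such that

$$\widetilde H(z'):=\frac1{e!}\,\frac{\partial^eH}{\partial z_n^e}(z',0)$$

is not identically zero. It exists because $H$ is analytic and non-zero. For each fixed $z'$, Taylor's theorem gives $H(z',z_n)=z_n^e\,(\widetilde H(z')+O(z_n))$.

Choose $\eta_1,\dots,\eta_{n-1}$ for the functions $\widetilde H$ by induction. Their finitely many values at the points $\alpha'\eta'$ are non-zero. For small enough $\eta_n>0$, the sign of $H(\alpha\eta)$ is therefore $\alpha_n^e$ times the sign of $\widetilde H(\alpha'\eta')$. If $H$ is affine, then either $e=0$ and $\widetilde H$ is affine, or $e=1$ and $\widetilde H$ is constant. In both cases $|X|\le1$. □

**Proof of Lemma 5.** Let $Q$ be the label of an inner node. Choose a minimal family $Q_1,\dots,Q_l$ of labels of its children that covers $Q$, so $1\le l\le b$. Choose an origin and view $Q$ as a vector space over $\mathbb F_2$. Let $W_i$ be the space of linear forms on $Q$ that are constant on $Q\cap Q_i$. The values of these forms determine whether a point of $Q$ is in $Q_i$. For $Y\subseteq[l]$, put $W_Y=\sum_{i\in Y}W_i$.

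We claim that $\dim W_{[l]}\le l-1$. Let $Y$ maximize $|Y|-\dim W_Y$, and suppose $Y\ne[l]$. For each $Y'$ disjoint from $Y$, maximality gives $\dim(W_{Y\cup Y'}/W_Y)\ge|Y'|$. Rado's theorem [Rado 1942] says that subspaces have linearly independent representatives if any $j$ of them span dimension at least $j$. So there are forms $\psi_i\in W_i$, for $i\notin Y$, that are independent modulo $W_Y$.

By minimality of the cover, some point of $Q$ avoids all $Q_i$ with $i\in Y$. We can move this point, keeping the values of all forms in $W_Y$, so that each $\psi_i$ differs from its value on $Q\cap Q_i$. The new point is not covered, which is a contradiction. Hence $[l]$ is the only maximizer. Comparing it with the empty set proves the claim.

Replace the node by a decision tree that starts at $Q$ and queries a basis of $W_{[l]}$. The tree has fewer than $2^b$ nodes, labeled by flats of codimension at most $k+b-1$. Each leaf lies inside some $Q_i$, which becomes its only child. In the cubical case each $W_i$ is spanned by coordinates, so we query only coordinates. □

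**Proof of Theorem 3.** By Lemmas 2 and 3, there is a section $(a_0,p,\nu)$, which is affine if $d=1$. We may assume $\delta<1/2$. For $0\le j\le R$, let $\lambda_j(z)$ be the valuation reached in $S_{F,h}$ after $j$ steps from $\rho(a_0,\nu(z))$. By Lemma 1(ii), it is well defined and analytic in $z$. For $j<R$, the corresponding location $\ell^{(j)}$ does not depend on $z$.

*Step 1. Walks.* A *walk* $\omega$ is a sequence of consecutive transitions in the control graph of $S'$, starting at $a_0$. Guards are ignored. Let $a_\omega$ be its last location, and let $\nu_\omega(z)$ be the result of applying its updates to $\nu(z)$. The map $\nu_\omega$ is analytic, and it is affine if $d=1$.

Put $\mathrm{rk}(\omega)=f_{a_\omega}(\nu_\omega(0))$. Let $f_0\ge0$ be this value for the empty walk, and let $K=\lceil2f_0/\epsilon\rceil+2$. There are finitely many walks of length at most $K$. Shrink $\delta$ so that, for all of them and for all $z$,

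$$|f_{a_\omega}(\nu_\omega(z))-\mathrm{rk}(\omega)|\le\epsilon/4. \tag{2}$$

*Step 2. Flats.* For each walk $\omega$ of length at most $K$, put the following functions in $\mathcal H$:

- $P\circ\nu_\omega$, for each inequality $P\ge0$ that defines $A_{a_\omega}$;
- the coordinates of $\rho_{a_\omega}\circ\nu_\omega-\lambda_j$, for $0\le j\le R$.

Choose $\eta$ by Lemma 4, and define

$$\sigma_\omega(\alpha)=(a_\omega,\nu_\omega(\alpha\eta)),\qquad Q_\omega=\{\alpha:\sigma_\omega(\alpha)\in\mathbf T^\diamond\}.$$

Each inequality of $A_{a_\omega}$ either holds for all $\alpha$ or is equivalent to one equation $\alpha^X=c$. So $Q_\omega$ is empty or is a flat of codimension at most $k$. If $d=1$, this flat is a subcube. For the empty walk, it is the whole cube.

*Step 3. The refutation.* We grow a tree of walks from the empty walk. Each node $\omega$ has a level $j\le R$ and satisfies:

(a) $Q_\omega\ne\emptyset$;

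(b) $\mathrm{rk}(\omega)\le f_0-|\omega|\epsilon/2$;

(c) $\rho_{a_\omega}\circ\nu_\omega=\lambda_j$ identically, and $\pi(a_\omega)$ is $\ell^{(j)}$ if $j<R$ and a test location if $j=R$.

The level is determined by $\omega$, because the maps $\lambda_j$ differ in the coordinate $t$. The root satisfies these conditions with level 0. By (a), (2) and the non-negativity of $f$, we have $\mathrm{rk}(\omega)\ge-\epsilon/4$. So (b) gives $|\omega|<K$. The tree is therefore finite, and Steps 1 and 2 apply to all one-step extensions of its nodes.

Let $\omega$ have level $j<R$, and let $\alpha\in Q_\omega$. By (c) and Lemma 1(ii), the image of $\sigma_\omega(\alpha)$ is not in $\mathbf T$. Hence $\sigma_\omega(\alpha)\notin\mathbf T'$. The IRW provides a transition $\theta$ that leads to $\sigma_{\omega\theta}(\alpha)\in\mathbf T^\diamond$ and lowers $f$ by at least $\epsilon$. Make $\omega\theta$ a child of $\omega$.

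This child satisfies (a), because $\alpha\in Q_{\omega\theta}$. It satisfies (b), because (2) gives $\mathrm{rk}(\omega\theta)\le\mathrm{rk}(\omega)-\epsilon/2$. For (c), the image under $\rho$ either stays put or takes one step. It thus has the required location and the valuation $\lambda_{j'}(\alpha\eta)$, for some $j'\in\{j,j+1\}$. So the coordinates of $\rho_{a_{\omega\theta}}\circ\nu_{\omega\theta}-\lambda_{j'}$ vanish at $\alpha\eta$. They belong to $\mathcal H$, and by Lemma 4 they vanish identically.

Doing this for every $\alpha\in Q_\omega$ gives at most $b$ children, whose flats cover $Q_\omega$.

The nodes of level $R$ are the sinks. Let $\omega$ be one, with $\pi(a_\omega)=\mathsf{test}_i$, and let $\alpha\in Q_\omega$. The state $\sigma_\omega(\alpha)$ has a path to $\mathbf T'$, so its image has a path to $\mathbf T$. This image is not in $\mathbf T$, and no path from $\mathsf{fail}$ reaches $\mathbf T$. Hence $\varphi_i$ holds at $x=\alpha\eta$. No coordinate of $\alpha\eta$ is zero, so $i\le m$ and $\alpha\in D_i$. Thus $Q_\omega\subseteq D_i$, and the tree is a $b$-refutation of width at most $k$.

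For a control-flow certificate, (c) says that $\nu_\omega=\lambda_j$. So $Q_\omega$ and $\mathrm{rk}(\omega)$ depend only on the pair $(a_\omega,j)$. Keep one node for each pair, with its outgoing edges, and redirect edges to the kept nodes. The rank strictly decreases along edges, so the graph is acyclic. It has at most $s(R+1)$ nodes. □

**Proof of Theorem 4.** Theorem 3 and Lemma 5 show that the relevant width is at most $k+b-1$. This gives both lower bounds.

Conversely, take a 2-refutation of minimum width $w\le n$, cubical in case (i). Among the nodes with a given label, keep one of least height and redirect edges to it. The graph stays acyclic. It now has at most $2^{n(n+1)}$ nodes, since this bounds the number of flats. Theorem 2 gives a certificate with $b+k=2+\max(5,w+1)\le w+7$. It has $r=2n+4$, $d\le3n$ and $s=O(2^{n(n+1)}+h)$, where we use $m\le3^n$. It is therefore short if $h\ge c_1\log n$ and $c_1$ is large enough. □

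## C PROOFS OF THEOREMS PRESENTED IN SECTION 5

We use the following results.

**Fact 2** ([Chvátal and Szemerédi 1988; Alekhnovich and Razborov 2003]). *With probability tending to 1, a random 3-CNF with $n$ variables and $6n$ clauses is unsatisfiable, requires resolution size $2^{\Omega(n)}$, and requires polynomial calculus degree $\Omega(n)$ over $\mathbb F_2$.*

**Fact 3** ([Ben-Sasson and Wigderson 2001]). *Unsatisfiable Tseitin formulas on a family of connected 3-regular expanders with $n$ edges require resolution width $\Omega(n)$.*

**Fact 4** ([Braun 2026, Theorem 1.1]). *Let $l\ge32$. The bit pigeonhole formula with $2^l$ holes has $(2^l+1)l$ variables and $O(8^l)$ clauses of $2l$ literals. Every $\mathrm{Res}(\oplus)$ refutation of it has more than $2^{2^l/(32768\,l^2)}$ lines, even if all sound inferences from at most two premises are allowed.*

These bounds apply to our measures. A non-tautological clause that follows from two clauses contains one of them or their resolvent. So a cubical 2-refutation gives an ordinary resolution refutation of no greater size and width. A general 2-refutation becomes a refutation in the sense of Fact 4 after adding one initial clause per sink.

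We also need the known fact that the polynomial calculus degree of $F$ over $\mathbb F_2$ is at most $3\,\mathrm{width}_\oplus(F)$. Here is the argument. In 0/1 coordinates, the indicator $\chi_Q$ of a flat is a polynomial whose degree is the codimension of $Q$. The axioms are the polynomials $\chi_{D_j}$. On the cube, we have $\chi_Q=\chi_Q\chi_{D_j}$ at a sink, and

$$\chi_Q=\chi_Q\chi_{Q_1}+\chi_Q(1+\chi_{Q_1})\chi_{Q_2}$$

at a node with children $Q_1$ and $Q_2$, which may coincide. An identity on the cube follows from the Boolean axioms with no increase in degree. Working up from the sinks, we derive the indicator of the root, which is 1.

**Proof of Theorem 5.** By Fact 2 and the discussion above, there are a constant $\gamma>0$ and unsatisfiable 3-CNFs $F_n$ with $6n$ clauses such that, for large $n$,

$$\mathrm{width}(F_n)\ge\mathrm{width}_\oplus(F_n)\ge\gamma n,\qquad\mathrm{size}(F_n)\ge2^{\gamma n}.$$

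Let $h=\lfloor\gamma n/4\rfloor$ and $S_n=S_{F_n,h}$. Theorem 1 gives the 5-linear IRW. Choose $c>0$ small in terms of $\gamma$ and $c_0$. By Theorem 4, no certificate with $b+k\le cn$ is short.

(i) A linear certificate that is not short has $s\ge G/(2n)\ge2^{2^{cn}}$.

For the upper bound, take a path $\sigma_0,\dots,\sigma_M$ from an initial state that always chooses $\mathsf{test}_{m+1}$, passes this test, and stops at its first visit to $\mathbf T$. It exists by Lemma 1(ii) with $z=0$, and $M\le3N=2^{2^{O(n)}}$. Use locations $0,\dots,M$, with unguarded transitions from $i$ to $i+1$ and a self-loop at $M$. Let $\rho$ map every state at $i$ to $\sigma_i$, and let location $M$ be the target. The set of all states, with rank $M-i$, is an IRW.

(ii) The case $d=1$ follows from (i). Let $d\ge2$, and suppose $r<2^{cn}$ and $sd<2^{2^{cn}}$. Then the left side of (1) is $O(2^{(c_0+1)cn})$, which is less than $2^h$. So the certificate is short, a contradiction.

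For the upper bound, keep only the transition from $\mathsf{choice}$ to $\mathsf{test}_{m+1}$. At each location, use the single inequality $-\prod_i\|\nu-\nu^{(i)}\|^2\ge0$, where the $\nu^{(i)}$ are the valuations that the path above takes there. Its degree is at most $2(M+1)$. The ranking function of Theorem 1 is non-negative and decreases by at least 1 at each step of this path.

(iii) If the certificate is not short, then $s\ge G/(2n)\ge2^{cn}$. Otherwise, Theorem 3 and Lemma 5 give

$$2^{\gamma n}\le\mathrm{size}(F_n)\le2^b\,s\,(R+1).$$

Since $b\le cn$ and $R=O(n2^{\gamma n/4})$, we get $s\ge2^{cn}$. For the upper bound, apply Theorem 2 to the complete decision tree on the $n$ variables. □

**Proof of Theorem 6.** (i) Take $h=n$ and a Tseitin formula $F$ from Fact 3. Theorem 4(i) gives the lower bound, as in the previous proof.

For the upper bound, recall that $F$ has one variable per edge and states that $E_v=1$ for every vertex $v$. Here $E_v=\pm\prod_{e\ni v}\alpha_e$, and the signs are chosen so that $\prod_vE_v=-1$ identically. Order the vertices, and put $Y_i=\{\alpha:E_{v_1}\cdots E_{v_i}=-1\}$. The last of these sets is the whole cube. By connectivity, the others are flats of codimension 1. We have

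$$Y_1=\{E_{v_1}=-1\},\qquad Y_i\subseteq Y_{i-1}\cup\{E_{v_i}=-1\}.$$

Two coordinate queries split each flat $\{E_v=-1\}$ into four subcubes, each of which falsifies a clause. This is a 2-refutation of width 3 and size $O(n)$. Now apply Theorem 2.

(ii) Let $F$ be the formula of Fact 4, with $n=(2^l+1)l$. Then $\mathrm{size}_\oplus(F)\ge2^{\gamma\Lambda}$ for a constant $\gamma>0$ and all large $l$. Put $h=\lfloor\gamma\Lambda/4\rfloor$. The system $S_{F,h}$ has $O(n^3)$ locations, and Theorem 1 gives a $(2l+1)$-linear IRW.

Suppose a control-flow certificate has $b\le c\Lambda$, $kd\le2^{2^{c\Lambda}}$ and $s<2^{c\Lambda}$. Since $r=2n+4$, it is short when $c$ is small and $n$ is large. Theorem 3 and Lemma 5 then give

$$2^{\gamma\Lambda}\le2^b\,s\,(R+1)=O\big(n\,2^{(2c+\gamma/4)\Lambda}\big),$$

which is false for small $c$ and large $n$. □
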